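# On the power of learned constraints with several time variables for ASP solving in temporal domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ASP solver working on a temporal problem can reuse a learned constraint by shifting it along the time line. Romero, Schaub and Strauch gave conditions under which this is correct, and asked whether it makes solving more efficient. We study that question at the level of proofs, for a finite horizon $n$ written in unary. For encodings with an explicit idle step, such as the usual one for STRIPS, shifting shortens resolution proofs by a factor of at most $O(n)$.

We then let the time points of a constraint move separately, subject to difference constraints, so that a learned constraint becomes a simple temporal network. Its variables range over the horizon and one further point on each side, where all atoms are false. These constraints can still be propagated in polynomial time. Our main theorem is that, on all temporal problems, resolution on such networks is polynomially equivalent to eLNDT, the proof system for nondeterministic branching programs. In particular, it polynomially simulates Frege systems, with no new atoms and no change to the encoding. If disjunctive precedences are also allowed, propagation stays polynomial and the calculus is polynomially equivalent to extended resolution. For a family of Blocks World instances, proofs of optimality have polynomial size with networks and size $2^{n^{\Omega(1)}}$ with shifting. All results concern the existence of short proofs and not the search for them.

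**Keywords:** Answer Set Programming, Temporal Reasoning, Constraint Learning, Proof Complexity

## 1 Introduction

Conflict-driven solvers for Answer Set Programming (ASP) learn constraints by resolution (Gebser et al. 2007). When such a solver shows that a planning problem has no plan of length $n$, its running time is therefore bounded from below by the length of a resolution proof. The ground program consists of $n$ copies of the same rules, and one may hope to avoid this bound by generalizing what is learned at some time points to others.

Romero et al. (2024) develop this idea for *shifts*, which move all time points of a learned constraint by the same amount. They show that all shifts are correct for a large class of planning encodings. Their further question, whether generalization improves the solver, receives only an empirical answer: the gains are small in one setting and absent in another. This leaves open whether temporal generalization is inherently weak, or whether shifts are too restricted a form of it.

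We show that the second explanation holds for proof size. On encodings with an idle step, shifts save at most a linear factor. The situation changes when a constraint may have several time variables, related by comparisons $T\le T'+c$. We call such a constraint a *network nogood*. Although it may have exponentially many ground instances, it can be propagated by graph search. We determine the strength of resolution on network nogoods exactly: it is that of the system eLNDT of Buss et al. (2020). Hence every argument with a short Frege proof, counting arguments included, can be carried out by learning constraints over the atoms of the given program. With one more tractable kind of comparison, the same holds for extended resolution.

Section 2 introduces the ideas by an example, and Section 3 fixes the background. Section 4 bounds the effect of shifting. In Section 5 we define network nogoods and their calculus, and in Section 6 we characterize its strength. Section 7 separates the two kinds of generalization on the Blocks World, and Section 8 concludes. The proofs are in Appendix A.

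Shifting learned clauses goes back to Shtrichman (2000), and was brought to ASP by Gebser et al. (2016). Taupe et al. (2020) learn general non-ground constraints. Navarro Pérez and Voronkov (2008) show that non-ground resolution can be exponentially shorter than ground resolution on particular formulas. Järvisalo and Oikarinen (2008) reach extended resolution in ASP by introducing new atoms. Our constraints are simple temporal networks (Dechter et al. 1991) labeled with literals, much like the chronicles of Dousson et al. (1993). Their tractability is an instance of the results of Jeavons and Cooper (1995), and our calculus is an elementary form of resolution modulo a theory (Bachmair et al. 1994).

The closest result in spirit is the equivalence of the Hajós calculus and extended Frege (Pitassi and Urquhart 1995). There, too, auxiliary variables are removed by case distinction and substitution. However, the lines of that calculus are graph coloring problems, so evaluating one is NP-hard. Our lines are tractable and offer no direct way to define negation. We overcome this by the inductive counting of Immerman (1988) and Szelepcsényi (1988). Related uses of counting in proof systems appear in Atserias et al. (2002), Cook and Kolokolova (2004), and Das and Delkos (2021, 2025).

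## 2 An example

Consider the Blocks World encoding of Romero et al. (2024). If block `a` is on `b` and `b` is on `c`, then `b` cannot leave `c` within two steps. A shifted constraint expresses this for one fixed distance between its time points. A network nogood can leave the distance open:

```
:- holds(on(a,b),T1), holds(on(b,c),T1), not holds(on(b,c),T2),
   T1 <= T2, T2 <= T1+2, T2 <= n.
```

With two variables the gain is small, but a network with $k$ variables may have about $n^k$ instances. These need not be generated. We place every variable at the earliest time point, and move it forward whenever one of its literals or comparisons requires that. Either we arrive at a violated instance, or some variable leaves the time line and there is none.

Now put $2m$ blocks $a_1,b_1,\dots,a_m,b_m$ on the table, and ask that each $a_i$ be stacked on $b_i$. Every pair takes two actions, so $2m-1$ steps are too few. This is a pigeonhole argument, a known source of hardness in SAT planning (Hoffmann et al. 2007). We will see that it stays hard with shifting.

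Networks can express the argument. A time variable confined to the points $0$ and $1$ acts as a Boolean switch, and $u\le w$ is an implication between two switches. A chain of three more variables makes this implication conditional on a ground atom. A grid of conditional implications can then count atoms. The main work is to show that the calculus can also reason about such networks, including reasoning by cases on whether they are violated.

## 3 Background

A *nogood* is a set of signed literals $\mathbf{T}x$ or $\mathbf{F}x$, and it is violated if all of them hold. We write $\bar\sigma$ for the complement of a literal $\sigma$, and identify a nogood with the clause that forbids it.

We use the representation of Romero et al. (2024), counting rule bodies among the atoms. Let $\mathcal A$ be a finite set of atoms, and let $\mathcal A'$ contain a copy $a'$ of each, which refers to the previous step. A *temporal problem* is a tuple $P=(\Psi,I,F,n)$, where $\Psi$ is a finite set of nogoods over $\mathcal A\cup\mathcal A'$, $I$ and $F$ are partial assignments over $\mathcal A$, and $n\ge1$. The instance $\psi[t]$ of $\psi\in\Psi$ replaces $a$ by $a(t)$ and $a'$ by $a(t-1)$. The ground nogoods of $P$ are
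$$\Delta_P=\Psi[1,n]\ \cup\ \{\{\bar\sigma(0)\}\mid\sigma\in I\}\ \cup\ \{\{\bar\sigma(n)\}\mid\sigma\in F\},$$
where $\Psi[1,n]=\{\psi[t]\mid\psi\in\Psi,\ 1\le t\le n\}$. The size of $P$ counts $\Psi$ explicitly and $n$ in unary. For a non-tight program, it suffices to include in $\Psi$ the loop nogoods that a given proof uses.

We compare calculi by their refutations of $\Delta_P$, whose atoms we call *inputs*. One calculus *polynomially simulates* another if refutations in the second can be translated to the first in time polynomial in their size and that of $P$. Two calculi are *polynomially equivalent* if this holds in both directions.

An *eLNDT refutation* is a resolution refutation, with weakening, that may also use the clauses of a sequence of definitions
$$y:=0,\qquad y:=1,\qquad y:=y'\vee y'',\qquad y:=\ell\wedge y'. \tag{1}$$
Here $y$ is new, $y'$ and $y''$ are defined earlier, and $\ell$ is an *input* literal. Thus each defined variable denotes a nondeterministic branching program.

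This is the clausal form of the sequent calculus of Buss et al. (2020). Their decision "if $x$ then $B$ else $A$" is $(x\wedge B)\vee(\neg x\wedge A)$. Naming all subformulas turns their sequents into clauses and each of their rules into a few resolution steps. Conversely, the clauses of (1) have short sequent proofs, and resolution is cut.

Allowing also $y:=y'\wedge y''$ gives *extended resolution*. Negated gates are obtained by defining De Morgan duals and proving them complementary by induction.

We use three published results.

**Fact 1** (Buss et al. 2020, Section 6). eLNDT polynomially simulates Frege systems, and Frege systems simulate eLNDT in quasipolynomial size.

**Fact 2** (Buss 1987). The pigeonhole principle has Frege proofs of polynomial size.

**Fact 3** (Krajíček et al. 1995; Pitassi et al. 1993). For every $d$ there is $\varepsilon>0$ such that, for large $m$, depth-$d$ Frege refutations of the clauses describing a bijection between $m$ pigeons and $m-1$ holes have size at least $2^{m^\varepsilon}$.

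## 4 How much can shifting save?

Let $\delta\langle t\rangle$ result from adding $t$ to all time points of a ground nogood $\delta$. A *shift refutation* of $P$ is a sequence of nogoods over the steps $[0,n]$ that ends in a subset of $I[0]\cup F[n]$. Each line belongs to $\Psi[1,n]$, or is a resolvent of two earlier lines, or is a shift of an earlier line. This describes a solver that receives $I$ and $F$ as assumptions and may generalize whatever it learns, at any moment and repeatedly.

Romero et al. justify shifting in planning by the possibility of doing nothing. We use a syntactic form of their condition. After a substitution we drop true literals from a nogood, and we call the result *trivial* if it contains a false literal or a complementary pair. The problem $P$ is *idling* if there are a set $\mathcal F\subseteq\mathcal A$ of fluents and a map $\iota:\mathcal A\to\mathcal F\cup\{0,1\}$ such that:

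1. only fluents occur primed in $\Psi$, and $\iota$ is the identity on $\mathcal F$;
2. replacing each $a'$ by $a$ and each $a$ by $\iota(a)$ makes all of $\Psi$ trivial;
3. $\iota$ makes true every literal of $I$ over an atom outside $\mathcal F$.

**Example 1.** The *STRIPS encoding* has atoms for the fluents $f$, the actions $\alpha$, and the bodies $B_f$ of the inertia rules. Its nogoods forbid two actions at one step, require $\alpha\to f'$ for each precondition $f$ of $\alpha$, and express
$$f\leftrightarrow B_f\vee\bigvee_{\alpha\text{ adds }f}\alpha,\qquad B_f\leftrightarrow f'\wedge\bigwedge_{\alpha\text{ deletes }f}\neg\alpha .$$
The assignment $I$ fixes the fluents and makes the actions false. This problem is idling, with $\iota(\alpha)=0$ and $\iota(B_f)=f$.

**Theorem 1.** *If an idling temporal problem $P$ has a shift refutation with $k$ lines, then $\Delta_P$ has a resolution refutation with at most $(2n+2)k+2(|I|+|F|)$ lines.*

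The reason is that the steps outside the horizon can be folded onto its two ends. After folding, a nogood has only $2n+2$ different shifts.

## 5 Network nogoods and network resolution

Fix a temporal problem $P$. A *trace* assigns a value to every $a(t)$ with $0\le t\le n$. At all other integers $t$ we take $a(t)$ to be false, as it is in a stable model of the ground program. *Time variables* range over $D=[-1,n+1]$.

A *term* is an integer $c$ or an expression $T+c$. A *comparison* has the form $s\le s'$ for terms $s,s'$, and its complement is $s'+1\le s$. We identify comparisons that differ by adding one integer to both sides. A *timed literal* has the form $\mathbf{T}a(s)$ or $\mathbf{F}a(s)$.

A *network nogood* is a finite set of comparisons and timed literals. A trace *violates* it if some valuation of its variables in $D$ makes all its elements true. Its *ground instances* are the sets of ground literals given by the valuations that satisfy its comparisons.

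**Proposition 1.** *Whether a partial assignment violates some ground instance of a network nogood $N$ can be decided by one reachability test in a graph of size $O(n|N|)$. Unit propagation on all ground instances of $N$ takes polynomial time.*

*Network resolution* has the following axioms.

- **(A1)** The nogoods $\psi[T]\cup\{1\le T,\ T\le n\}$ for $\psi\in\Psi$, and the unit nogoods of $\Delta_P$ for $I$ and $F$.
- **(A2)** $\{\mathbf{T}a(s),\ s\le-1\}$ and $\{\mathbf{T}a(s),\ n+1\le s\}$.
- **(A3)** $\{\mathbf{T}a(s),\ \mathbf{F}a(s'),\ s\le s',\ s'\le s\}$.
- **(A4)** Every set of comparisons without a solution in $D$.

It has three rules.

- **Weakening.** From $N$ infer any superset of $N$.
- **Resolution.** From $N\cup\{\varphi\}$ and $N'\cup\{\bar\varphi\}$ infer $N\cup N'$, where $\varphi$ is a timed literal or a comparison.
- **Instantiation.** For a substitution $\theta$ of terms for variables, from $N$ infer $N\theta$ together with the *range conditions* $-1\le T\theta$ and $T\theta\le n+1$ for the variables $T$ of $N$.

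A *network refutation* of $P$ derives the empty nogood. No line is violated by a solution of $\Delta_P$, so every line may be added to the problem as a learned constraint. By Proposition 1, the axioms (A4) can be recognized in polynomial time. No rule introduces an atom.

**Example 2.** Let $N$ consist of the three timed literals of Section 2 and $T_2\le n$. Resolving $N\cup\{T_1\le T_2,\ T_2\le T_1+1\}$ with $N\cup\{T_1+2\le T_2,\ T_2\le T_1+2\}$ gives the constraint displayed there. Resolution on a comparison thus merges constraints that differ in the distance between their time points.

## 6 What can be proved with networks?

Our main theorem makes no assumption on the temporal program. In particular, the program need not be idling, or internal in the sense of Romero et al.

**Theorem 2.** *On the class of all temporal problems $P$, network resolution for $P$ is polynomially equivalent to eLNDT for $\Delta_P$.*

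From networks to eLNDT, the proof follows Proposition 1: a network is not violated exactly if a certain graph has a path, and branching programs can express this.

The other direction faces two obstacles. First, a variable $U$ with the literal $\mathbf{F}a(U)$ is pushed across a whole run of consecutive points at which $a$ holds. The length of this run is unknown, so the effect on the neighboring variables is not controlled. We distinguish cases on a longest run in the trace, and use that run to amplify and then truncate the movement. This gives the conditional implications of Section 2.

Second, the solutions of a network certify that a branching program rejects, while resolution on a defined variable also needs the case that it accepts. We therefore replay the given refutation once for every $k$, assuming that at most $k$ of its variables are true. A variable is treated as true when the counting network holds no certificate against it. If such a certificate turns up later, the count drops, and the nogood derived in the previous round applies.

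Together with Fact 1, the theorem gives the following.

**Corollary 1.** *If $\Delta_P$ has a Frege refutation of size $k$, then $P$ has a network refutation of size polynomial in $k$ and the size of $P$. Conversely, network refutations can be translated to Frege refutations of quasipolynomial size.*

Hence a superpolynomial lower bound for network resolution, on any family of temporal problems, would also be one for Frege systems.

We can go further without losing tractability. A *disjunctive precedence* has the form $\min(s,s')\le s''$. Such constraints are familiar from scheduling (Möhring et al. 2004). We allow them in network nogoods and in (A4), but not as the element resolved upon. We add one rule, which replaces $\min(s,s')\le s''$ in a nogood by $s\le s''$ or by $s'\le s''$.

**Theorem 3.** *With disjunctive precedences, unit propagation on the ground instances of a network nogood still takes polynomial time. On the class of all temporal problems $P$, the resulting calculus is polynomially equivalent to extended resolution for $\Delta_P$.*

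## 7 Back to the Blocks World

Let $P_m$ be the STRIPS encoding of the instance with $2m$ blocks from Section 2, with the usual actions `pick_up`, `put_down`, `stack` and `unstack`, and horizon $n=2m-1$. A refutation of $P_m$ shows that the obvious plan is optimal.

**Theorem 4.** *There is $\varepsilon>0$ such that, for all large $m$:*

1. *every shift refutation of $P_m$ has at least $2^{m^\varepsilon}$ lines;*
2. *every network refutation of $P_m$ in which no comparison contains two different variables has size at least $2^{m^\varepsilon}$;*
3. *$P_m$ has a network refutation of size polynomial in $m$.*

Part 2 locates the source of the gain. Any number of unrelated time variables leaves the problem hard, and it is the comparisons between them that make it easy.

## 8 Conclusion

The proof-theoretic value of temporal generalization depends on the form of the generalized constraints. On idling problems, shifts save at most a factor linear in the horizon. On all temporal problems, simple temporal networks give the strength of eLNDT, and disjunctive precedences give that of extended resolution. Both kinds of network can be propagated in polynomial time.

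We have not given a strategy for finding these proofs. Our simulation uses large networks tied to a fixed horizon, and it is not meant as an algorithm. The natural next step is a conflict analysis that resolves on comparisons, as in Example 2, followed by an experimental evaluation. It would also be interesting to determine the strength of networks whose variables form a chain.

## Appendix A Proofs

From Section A.3 on, "derivable" means that the derivation can be constructed in polynomial time. Derivations are sequences, so a line is derived once and then reused.

### A.1 Proof of Theorem 1

Let $\pi$ be the substitution that maps $a(t)$ to itself for $1\le t\le n$, to $\iota(a)(0)$ for $t\le0$, and to $\iota(a)(n)$ for $t>n$. If $\iota(a)$ is a constant, its time argument is ignored. By condition 1, $\pi$ fixes $\psi[t]$ for $1\le t\le n$. By conditions 1 and 2, it makes $\psi[t]$ trivial for every other integer $t$.

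Call the nogoods $\pi(\delta\langle t\rangle)$, for $t\in\mathbb Z$, the *images* of a line $\delta$. They coincide for all $t\le-n$, and for all $t\ge n+1$. So there are at most $2n+2$ of them. Proceeding along the refutation, we derive a subset of each nontrivial image, using at most one new line per image.

A nontrivial image of a member of $\Psi[1,n]$ belongs to $\Psi[1,n]$. A shifted line has the same images as its premise.

Let $R$ be a nontrivial image of a resolvent, and consider the images of its premises under the same shift. If the pivot becomes a constant, one of them is contained in $R$. Otherwise they are contained in $R\cup\{\rho\}$ and $R\cup\{\bar\rho\}$ for a literal $\rho$. If $\rho$ or $\bar\rho$ is in $R$, again one of them is contained in $R$. If not, both are nontrivial. Then one of their derived subsets is contained in $R$, or the resolvent of these subsets is.

By condition 3, the unshifted image of the last line is a subset of $I[0]\cup F[n]$. Resolving with the unit nogoods of $\Delta_P$ takes at most $2(|I|+|F|)$ more lines. ∎

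### A.2 Proof of Proposition 1

The graph $G(N)$ has the nodes $\top$, $\bot$, and $(T,v)$ for each variable $T$ and $0\le v\le n+1$. For a term $s$ and an integer $v$, we name a node $[s\ge v]$ as follows. It is $\top$ if $s\ge v$ under all valuations in $D$, and $\bot$ if $s\ge v$ under none. Otherwise $s$ has the form $T+c$, and the node is $(T,v-c)$. The edges are:

- *order edges* $(T,v+1)\to(T,v)$;
- for $s\le s'$ in $N$ and each possible value $v$ of $s$, an edge $[s\ge v]\to[s'\ge v]$;
- for $\sigma(s)$ in $N$ and each possible value $v$ of $s$, an edge $[s\ge v]\to[s\ge v+1]$ with *guard* $\bar\sigma(v)$.

Edges of the first two kinds have guard $1$. Guards outside the horizon are constants.

For a valuation $\tau$, let $U_\tau=\{\top\}\cup\{(T,v)\mid v\le\tau(T)\}$. These are exactly the sets that contain $\top$, omit $\bot$, and are closed under order edges. Since $[s\ge v]\in U_\tau$ iff $\tau(s)\ge v$, we have:

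> $(*)$ A comparison has an edge leaving $U_\tau$ iff it is false under $\tau$. A literal $\sigma(s)$ has exactly one edge leaving $U_\tau$, and its guard is $\bar\sigma(\tau(s))$.

Given a partial assignment $S$, delete the edges whose guards are false under $S$. By $(*)$, $\tau$ yields a violated instance iff no remaining edge leaves $U_\tau$. Such a $\tau$ exists iff $\bot$ is unreachable from $\top$. If $S$ violates no instance, then an unassigned literal $\bar\rho$ is propagated iff $S\cup\{\rho\}$ violates one. So polynomially many tests compute unit propagation. ∎

### A.3 Counting with branching programs

The three lemmas of this section hold for both eLNDT and extended resolution. They are variants of constructions of Atserias et al. (2002) and Das and Delkos (2021), and we include proofs for our clausal setting. We write clauses as implications when convenient.

**Lemma 1.** *For defined variables $y,z$, we can define $w$ and derive the clauses of $w\leftrightarrow y\wedge z$. The number of new definitions is linear in the number of definitions on which $y$ depends.*

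*Proof.* In extended resolution this is immediate. In eLNDT, copy the definitions on which $y$ depends, replacing each right-hand side $1$ by $z\vee z$. By induction, the copy of each $y'$ is equivalent to $y'\wedge z$. Each step involves a constant number of variables. ∎

For a list $\vec y=y_1,\dots,y_m$ of defined variables and $1\le k\le m+1$, put
$$\mathit{th}_{i,0}=1,\qquad \mathit{th}_{0,k}=0,\qquad \mathit{th}_{i,k}=\mathit{th}_{i-1,k}\vee(y_i\wedge \mathit{th}_{i-1,k-1}).$$
Each conjunction copies only the definitions of $y_i$, so the total size is polynomial. We write $|\vec y|\ge k$ for $\mathit{th}_{m,k}$.

**Lemma 2.** *The clause $\neg(|\vec y|\ge m+1)$ is derivable. Let $C$ be a clause. From $C\vee(y_j\to z_j)$ for all $j$, we can derive, for $k\le m$ and every $h$,*
$$C\vee(|\vec y|\ge k\to|\vec z|\ge k)\qquad\text{and}\qquad C\vee(|\vec y|\ge k\wedge\neg y_h\wedge z_h\to|\vec z|\ge k+1).$$

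*Proof.* Induction on $i$ gives $\neg \mathit{th}_{i,k}$ for $k>i$. It also gives $C\vee(\mathit{th}_{i,k}(\vec y)\to \mathit{th}_{i,k}(\vec z))$.

Now assume $\neg C$, $\neg y_h$ and $z_h$. Then $\mathit{th}_{h,k}(\vec y)$ implies $\mathit{th}_{h-1,k}(\vec y)$, hence $\mathit{th}_{h-1,k}(\vec z)$, hence $\mathit{th}_{h,k+1}(\vec z)$. The recurrence carries the implications $\mathit{th}_{i,k}(\vec y)\to \mathit{th}_{i,k+1}(\vec z)$, for all $k$, from $i=h$ up to $i=m$. Each step involves a constant number of variables besides those of $C$. ∎

A refutation is *positive* if each $\ell$ in (1) is an atom.

**Lemma 3.** *Every refutation can be made positive in polynomial time.*

*Proof.* Let $\vec x$ list the $m$ inputs, each represented by $x_i\wedge1$. Let $\vec x^{\,i}$ be this list with entry $i$ replaced by $0$. Fix $k\in[0,m]$. Let $C_k$ be the clause $|\vec x|\ge k\to|\vec x|\ge k+1$, and let $\nu_i$ be $|\vec x^{\,i}|\ge k$.

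Lemma 2 gives $\nu_i\wedge x_i\to|\vec x|\ge k+1$. With the side clause $x_i$, it also gives $x_i\vee(|\vec x|\ge k\to\nu_i)$. Hence we have the clauses of $C_k\vee(\nu_i\leftrightarrow\neg x_i)$.

Copy the definitions of the refutation, replacing each $\neg x_i\wedge y'$ by $\nu_i\wedge y'$. Here Lemma 1 copies only the definitions of $\nu_i$. All new definitions are positive. For each old defining clause $E$, read over the copied variables, $C_k\vee E$ is derivable. Replaying the refutation gives $C_k$. Finally, resolve $C_0,\dots,C_m$ with $|\vec x|\ge0$ and $\neg(|\vec x|\ge m+1)$. ∎

### A.4 Proof of Theorem 2: from eLNDT to networks

We describe derivations backwards. To *split* a goal $M$ on $\varphi$ is to obtain it by resolution from $M\cup\{\varphi\}$ and $M\cup\{\bar\varphi\}$. Splitting on $T\le v$ for successive $v$, and using (A4), we can also split on the $n+3$ values of a variable $T$. A goal is *closed* once it has been derived.

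**Lemma 4.** *Let $N,M$ be network nogoods and $\theta$ a substitution. Suppose that each element of $N\theta$, and each range condition, belongs to $M$, or is a comparison implied over $D$ by the comparisons of $M$, or has the form $\mathbf{F}a(-1)$ or $\mathbf{F}a(n+1)$. Then $M$ is derivable from $N$.*

*Proof.* Instantiate $N$ and weaken by $M$. To remove an implied comparison $\varphi$, resolve with the axiom (A4) consisting of $\bar\varphi$ and the comparisons of $M$. In the same way, (A2) yields $\{\mathbf{T}a(-1)\}$ and $\{\mathbf{T}a(n+1)\}$, which remove the remaining literals. ∎

In particular, all members of $\Delta_P$ are derivable. By Lemma 3, we may assume that we are given a positive refutation of $\Delta_P$.

**Step 1: a longest run.** For $1\le L\le n+2$, let $R_L$ be the set of nogoods
$$\{\mathbf{T}b(p+1),\dots,\mathbf{T}b(p+L)\}\qquad(b\in\mathcal A,\ \ -1\le p\le n-L).$$
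The set $R_{n+2}$ is empty. We derive $R_{n+1},\dots,R_1$ in this order. This suffices: since $\Delta_P$ is unsatisfiable, the trace with all atoms false violates one of its members, and resolving that member with $R_1$ gives $\emptyset$.

So assume that $R_{L+1}$ is derived. Fix $b$ and $p$ as above, and put
$$q=p+L+1,\qquad K=\{\mathbf{F}b(p),\ \mathbf{T}b(p+1),\dots,\mathbf{T}b(q-1),\ \mathbf{F}b(q)\}.$$
It is enough to derive $K$. Each of its two end literals can then be removed by resolving with a member of $R_{L+1}$ or, at the points $-1$ and $n+1$, by Lemma 4.

**Step 2: conditional implications.** A *switch* is one of the constants $0,1$, or a time variable $u$ with the bounds $0\le u\le1$. For switches $u,w$ and an input $x=a(t)$, let $u\le_x w$ abbreviate
$$\{\,u+p\le V,\ \ \mathbf{F}b(V),\ \ V-q\le U-t,\ \ \mathbf{F}a(U),\ \ U-t\le W-p,\ \ \mathbf{F}b(W),\ \ W\le w+q-1\,\}. \tag{2}$$
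The variables $V,U,W$ are private, that is, they occur nowhere else in the nogood. By Lemma 4, they can be renamed freely.

An *arc* is $u\le w$ or $u\le_x w$. Its *Boolean reading* is $u\to w$ or $u\wedge x\to w$, respectively. A *switch nogood* consists of $K$, further ground literals over inputs, arcs, and the bounds of its switches. Its *items* are its arcs and its literals over inputs. We leave $K$ and the bounds implicit.

**Lemma 5.** *Let $M$ be a switch nogood. Using $R_{L+1}$:*

1. *if at most four items of $M$ have contradictory Boolean readings, then $M$ is derivable;*
2. *if an arc $\varphi$ between switches of $M$ or constants follows from at most four items of $M$, then $M$ is derivable from $M\cup\varphi$.*

*Proof.* Split on the values of the constantly many switches and inputs involved. In every case, either an item of $M$ is false, or we are in part 2 and $\varphi$ is true.

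A false literal closes the case by (A3) and Lemma 4, and a false plain arc closes it by (A4). Suppose that $u\le_x w$ is false, so that $u=1$, $w=0$ and $\mathbf{T}a(t)$ hold. Split on the values of $V,U,W$. If they falsify a comparison of (2), use (A4). If $V$ or $W$ lies in $[p+1,q-1]$, use (A3) with $K$. Otherwise $p+1\le V$ gives $q\le V$, and $W\le q-1$ gives $W\le p$. Then
$$0\le V-q\le U-t\le W-p\le0 .$$
So $U=t$, and (A3) closes the case.

A true plain arc $\varphi$ is removed by Lemma 4. For a true arc $\varphi=(u\le_x w)$, we apply Lemma 4 with the following substitution.

| Case | $V$ | $U$ | $W$ |
|---|---|---|---|
| $\mathbf{F}a(t)$ | $q$ | $t$ | $p$ |
| $u=0$ | $p$ | $t^-$ | $p$ |
| $w=1$ | $q$ | $t^+$ | $q$ |

Here $t^-\in[t-L,t]$ and $t^+\in[t,t+L]$ are points of $D$ at which $a$ is false. To obtain $t^-$, split on $a(t),a(t-1),\dots$ until a false atom or the point $-1$ is met. The branch with $L+1$ true atoms is closed by $R_{L+1}$. The point $t^+$ is obtained symmetrically.

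Since $q-p=L+1$, all four comparisons of (2) hold in each row. The literals $\mathbf{F}b(p)$ and $\mathbf{F}b(q)$ belong to $K$. ∎

We obtain two derived rules for switch nogoods.

- *Transfer.* Suppose that $M$ contains the ground literals of $N$, and that $\theta$ maps the switch variables of $N$ to switches of $M$ or constants. If every arc of $N\theta$ follows from at most four items of $M$, then $M$ is derivable from $N$. To see this, instantiate with fresh private variables, weaken by $M$, and remove the bounds by Lemma 4 and the arcs one at a time by Lemma 5.
- *Splitting on an arc.* $M$ is derivable from $M\cup\{u\le w\}$ and $M\cup\{1\le u,\ w\le0\}$. Indeed, given the bounds, the complement of $u\le w$ implies both comparisons of the second set.

We say that $E$ *can be added* to a goal $M$ if $M$ is derivable from $M\cup E$.

**Step 3: certificates and counters.** List the variables of the positive refutation as $z_1,\dots,z_m$, with the inputs first and the others in order of definition. A *certificate* has fresh switches $o,\hat z_1,\dots,\hat z_m$ and the following arcs.

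| Variable | Arcs |
|---|---|
| input $x$ | $o\le_x\hat x$ |
| $y:=0$ | none |
| $y:=1$ | $o\le\hat y$ |
| $y:=y'\vee y''$ | $\hat y'\le\hat y$ and $\hat y''\le\hat y$ |
| $y:=x\wedge y'$ | $\hat y'\le_x\hat y$ |

Every arc leads from an earlier switch to a later one. Let $\mathit{Test}_i(u,w)$ be a fresh certificate together with $u\le o$ and $\hat z_i\le w$. Informally, it is solvable iff $u\le w$ or $z_i$ is false. Put $\mathit{Zero}(z_i)=\mathit{Test}_i(1,0)$.

For $0\le k\le m+1$, the switch nogood $\mathit{Count}_k$ has switches $c_{i,j}$ for $0\le i\le m$ and $0\le j\le k$. It consists of

- $1\le c_{0,0}$ and $c_{m,k}\le0$;
- $c_{i-1,j}\le c_{i,j}$ for $1\le i\le m$ and $0\le j\le k$;
- $\mathit{Test}_i(c_{i-1,j},c_{i,j+1})$ for $1\le i\le m$ and $0\le j<k$.

Informally, it is solvable iff fewer than $k$ of the $z_i$ are true.

The nogood $\mathit{Count}_0$ follows from (A4). Moreover, $K$ follows from $\mathit{Count}_{m+1}$ by transfer. For this, map $c_{i,j}$ to $1$ if $j\le i$ and to $0$ otherwise. The two ends of each test get the same value, and we give that value to all switches of the test. Then every arc is true.

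It remains to derive $\mathit{Count}_{k+1}$ from $\mathit{Count}_k$, for $0\le k\le m$.

**Step 4: excluded middle and non-contradiction.** Over the switches of $\mathit{Count}_{k+1}$, define
$$\mathit{One}(z_i)=\{c_{i-1,j}\le c_{i,j+1}\mid 0\le j\le k\}.$$

**Lemma 6.** *Let $M\supseteq \mathit{Count}_{k+1}$ be a switch nogood.*

1. *$M$ is derivable from $M\cup \mathit{One}(z_i)$ and $M\cup \mathit{Zero}(z_i)$, where the certificate of $\mathit{Zero}(z_i)$ is fresh for $M$.*
2. *If $M$ contains $\mathit{One}(z_i)$ and a copy of $\mathit{Zero}(z_i)$, then $M$ is derivable from $\mathit{Count}_k$.*

*Proof.* For part 1, split successively on the arcs of $\mathit{One}(z_i)$, stopping at the first that fails. If none fails, we have reached the first premise. Otherwise the goal contains $1\le c_{i-1,j}$ and $c_{i,j+1}\le0$ for some $j$. Transfer from the second premise, mapping its fresh certificate to that of $\mathit{Test}_i(c_{i-1,j},c_{i,j+1})$.

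For part 2, transfer from $\mathit{Count}_k$ with
$$c_{h,j}\mapsto c_{h,j}\quad(h<i),\qquad c_{h,j}\mapsto c_{h,j+1}\quad(h\ge i).$$
The two boundary arcs become those of $\mathit{Count}_{k+1}$. For $h\ne i$, the arcs and tests between levels $h-1$ and $h$ are mapped to the corresponding ones of $\mathit{Count}_{k+1}$. The arcs $c_{i-1,j}\le c_{i,j}$ become those of $\mathit{One}(z_i)$.

Finally, map the certificate of each test between levels $i-1$ and $i$ to that of $\mathit{Zero}(z_i)$. The two end arcs of the test then follow from $1\le o$ and $\hat z_i\le0$. ∎

**Step 5: replaying the refutation.** Fix one copy of $\mathit{Zero}(z)$ for each variable $z$, with pairwise disjoint certificates. For a clause $C$, put
$$N_C=\mathit{Count}_{k+1}\ \cup\bigcup_{z\in C}\mathit{Zero}(z)\ \cup\bigcup_{\neg z\in C}\mathit{One}(z).$$
We derive $N_C$ for every clause $C$ of the refutation. For the empty clause, this is $\mathit{Count}_{k+1}$. A weakening step translates to weakening. A resolution step translates to weakening and Lemma 6(1), or to weakening alone if its pivot occurs positively in the conclusion. So let $C$ be an initial clause.

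First split successively on the inputs occurring in $C$, closing each branch in which a literal of $C$ is true.

- If $x\in C$ and $\mathbf{T}x$ holds, then $1\le o$, $o\le_x\hat x$ and $\hat x\le0$ from $\mathit{Zero}(x)$ contradict $\mathbf{T}x$. Lemma 5(1) applies.
- If $\neg x\in C$ and $\mathbf{F}x$ holds, then $\mathit{Zero}(x)$ can be added by transfer, mapping $\hat x$ to $0$ and its other switches to $1$. Lemma 6(2) applies.

In the one remaining goal, all input literals of $C$ are false. If $C$ comes from $\Delta_P$, this goal contains the corresponding ground nogood. If $C$ is the unit clause of $y:=1$, the goal contains $1\le o\le\hat y\le0$, and (A4) applies. Every other defining clause is covered below. In each case we add $\mathit{Zero}(z)$ for some $z$ with $\neg z\in C$, and close by Lemma 6(2).

(a) *$C$ is $\neg y$ for $y:=0$, or $\neg y\vee x$ for $y:=x\wedge y'$.* Add $\mathit{Zero}(y)$ by mapping $\hat y$ to $0$ and all its other switches to $1$. In the second case, the arc into $\hat y$ follows from $\mathbf{F}x$.

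(b) *$C$ is $\neg y'\vee y$ for $y:=y'\vee y''$, or $\neg x\vee\neg y'\vee y$ for $y:=x\wedge y'$.* In the certificate of $\mathit{Zero}(y)$, the arc $\hat y'\le0$ follows from $\hat y\le0$, the arc from $\hat y'$ to $\hat y$, and, in the second case, $\mathbf{T}x$. Add $\mathit{Zero}(y')$ by mapping it to this certificate. The clause $\neg y''\vee y$ is symmetric.

(c) *$C$ is $\neg y\vee y'$ for $y:=x\wedge y'$.* Add $\mathit{Zero}(y)$ by *truncating* the certificate of $\mathit{Zero}(y')$. That is, map $o$ and the switches before $\hat y$ to their counterparts in that certificate, $\hat y$ to $0$, and all later switches to $1$. The arc into $\hat y$ follows from $\hat y'\le0$.

(d) *$C$ is $\neg y\vee y'\vee y''$ for $y:=y'\vee y''$.* Mark the switches of $\mathit{Zero}(y')$ and $\mathit{Zero}(y'')$ by superscripts $1$ and $2$. We add a third certificate, marked by $*$, that lies below both. Let $o^*$ be the constant $1$, so that $o^*\le o^1$ and $o^*\le o^2$ are already present. For $e=\hat z_1,\dots,\hat z_m$ in turn, add a fresh switch $e^*$, the arcs $e^*\le e^1$ and $e^*\le e^2$, and the certificate arcs ending in $e^*$.

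To justify one such addition, split on the arc $e^1\le e^2$. Transfer with $e^*\mapsto e^h$, where $h=1$ if the arc holds and $h=2$ otherwise. The arcs $e^h\le e^1$ and $e^h\le e^2$ follow from the case. An arc $d^*\le_x e^*$ becomes $d^*\le_x e^h$, which follows from $d^*\le d^h$ and $d^h\le_x e^h$. Plain arcs are treated alike.

In the third certificate, each of $\hat y'\le0$ and $\hat y''\le0$ follows from two arcs. Truncating it adds $\mathit{Zero}(y)$.

This completes the derivation. There are $O(|\mathcal A|n^2)$ choices of $K$ and $m+1$ rounds for each. A round replays the refutation once, at polynomial cost per clause, and only refers to the last line of the previous round. So the translation takes polynomial time. ∎

### A.5 Proof of Theorem 2: from networks to eLNDT

Given a network refutation, build all graphs $G(N)$ over the variables of the entire refutation. They then share a set of $m$ nodes. For each line $N$, each node $e$ and $0\le i\le m$, define
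$$r^0_\top=1,\qquad r^0_e=0\ \ (e\ne\top),\qquad r^{i+1}_e=r^i_e\vee\bigvee(g\wedge r^i_d).$$
The disjunction ranges over the edges $d\to e$ of $G(N)$ and their guards $g$. Since guards are input literals or constants, this needs only definitions of the form (1). Put $r^N_e=r^m_e$.

**Lemma 7.**

1. *The clauses $r^N_\top$ and $r^N_d\wedge g\to r^N_e$, for all edges of $G(N)$, are derivable.*
2. *Let $C$ be a clause, and let each $h_e$ be a variable or constant. From $C\vee h_\top$ and $C\vee(h_d\wedge g\to h_e)$ for all edges of $G(N)$, we can derive $C\vee(r^N_\bot\to h_\bot)$.*

*Proof.* For part 1, it suffices to derive $r^{m+1}_e\to r^m_e$. By induction on $i\le m$, we derive for all $e$
$$(|\vec r^{\,i+1}|\ge i+1)\ \vee\ (r^{i+1}_e\to r^i_e). \tag{3}$$
The implications $r^i_d\to r^{i+1}_d$ are immediate, so Lemma 2 applies to consecutive levels. With $k=0$, it gives (3) for $i=0$.

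Let $i<m$, and let $y$ be $|\vec r^{\,i+1}|\ge i+1$. From (3) for all nodes, following the definitions gate by gate, we get $y\vee(r^{i+2}_e\to r^{i+1}_e)$. Lemma 2 gives
$$y\wedge\neg r^{i+1}_e\wedge r^{i+2}_e\ \to\ |\vec r^{\,i+2}|\ge i+2 .$$
Resolving on $y$ gives (3) for $i+1$. For $i=m$, the first disjunct of (3) is refutable by Lemma 2.

For part 2, derive $C\vee(r^i_e\to h_e)$ for all $e$ by induction on $i$. ∎

We derive $r^M_\bot$ for each line $M$ in turn. For a valuation $\tau$ of a constant number of variables, let
$$C_\tau\ =\ r^M_\bot\vee\bigvee_T\big(\neg r^M_{[T\ge\tau(T)]}\vee r^M_{[T\ge\tau(T)+1]}\big).$$
Suppose that $C_\tau$ is false. By Lemma 7(1) for the order edges, $r^M$ then agrees with the characteristic function of $U_\tau$ on $\top$, $\bot$ and the nodes of these variables. Moreover, from $C_\tau\vee E$ for all $\tau$ we obtain $r^M_\bot\vee E$, by resolving along the values of one variable after another.

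By $(*)$ and Lemma 7(1), we have the following for the elements of $M$ over these variables.

> $(**)$ If a comparison of $M$ is false under $\tau$, then $C_\tau$ is derivable. For a literal $\sigma(s)$ of $M$, the clause $C_\tau\vee\sigma(\tau(s))$ is derivable.

*Axioms (A1)–(A3).* These have at most two variables. Under each $\tau$, either a comparison is false, or the ground literals form a member of $\Delta_P$, include a false constant, or include a complementary pair. So $(**)$ gives every $C_\tau$, and hence $r^M_\bot$.

*Axiom (A4).* By $(*)$, the graph has a path from $\top$ to $\bot$ with all guards $1$. Follow it with Lemma 7(1).

*Weakening.* Apply Lemma 7(2) to the premise, with $h=r^M$ and $C$ empty.

*Resolution on $\varphi$.* Let $\tau$ be a valuation of the variables of $\varphi$. If $\varphi$ is a comparison, take the premise whose pivot is true under $\tau$. No edge of that pivot leaves $U_\tau$, and all other edges of the premise belong to $G(M)$. So Lemma 7(2) applies with $h=r^M$ and $C=C_\tau$. Together with the unit clause already derived for the premise, it yields $C_\tau$.

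If $\varphi=\sigma(s)$, let $v=\tau(s)$. The same argument applies to the two premises with $C=C_\tau\vee\bar\sigma(v)$ and $C=C_\tau\vee\sigma(v)$, respectively. These two clauses give $C_\tau$. In both cases, the clauses $C_\tau$ together give $r^M_\bot$.

*Instantiation of $N$ by $\theta$.* Let $\theta$ be the identity on the variables outside $N$. Put
$$h_\top=r^M_\top,\qquad h_\bot=r^M_\bot,\qquad h_{(T,v)}=r^M_{[T\theta\ge v]}.$$
Consider an edge $d\to e$ of $G(N)$ with guard $g$. It is an order edge or comes from an element of $N$, so it concerns at most two variables. Let $\tau$ be a valuation of the variables in their images under $\theta$. If one of their range conditions fails under $\tau$, then $(**)$ gives $C_\tau$.

Otherwise $T\mapsto\tau(T\theta)$ is a valuation $\tau'$ in $D$. When $C_\tau$ is false, $h$ agrees with $U_{\tau'}$ on $d$ and $e$. If the edge does not leave $U_{\tau'}$, this gives $C_\tau\vee(h_d\to h_e)$. If it does, then $(*)$, and $(**)$ for the corresponding element of $N\theta$, give $C_\tau\vee\neg g$.

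So we always have $C_\tau\vee(h_d\wedge g\to h_e)$, and hence $r^M_\bot\vee(h_d\wedge g\to h_e)$. Lemma 7(2) with $C=r^M_\bot$ now gives $r^M_\bot$.

Finally, $G(\emptyset)$ has only order edges. Lemma 7(2), with $h_\top=1$ and all other $h_e=0$, gives $\neg r^\emptyset_\bot$. This completes the refutation. Each line takes polynomially many cases, each of polynomial size. ∎

### A.6 Proof of Theorem 3

For $\min(s,s')\le s''$ and each possible value $v$ of $s$ or $s'$, add to $G(N)$ a hyperedge from $\{[s\ge v],[s'\ge v]\}$ to $[s''\ge v]$. It *leaves* a set that contains both sources but not the target. Then $(*)$ holds for disjunctive precedences as it does for comparisons. The least closed set containing $\top$ is computed by Horn propagation. This gives polynomial-time propagation and recognition of (A4).

*From networks to extended resolution.* In Section A.5, a hyperedge contributes $r^i_d\wedge r^i_{d'}$ to the definition of $r^{i+1}_e$, and its closure clause has both sources as premises. The definitions remain monotone in $\vec r^{\,i}$, so the proof of Lemma 7 is unchanged. Valuations now concern up to three variables. For (A4), follow the Horn derivation of $\bot$. The new rule is treated like instantiation with $h=r^M$: if the disjunctive precedence is false under $\tau$, then so is the comparison that replaces it.

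*From extended resolution to networks.* By Lemma 3, the refutation may be taken positive. In Section A.4, admit arcs $\min(u,u')\le w$ with Boolean reading $u\wedge u'\to w$. Lemma 5 extends to them. A false arc of this kind closes a case by (A4). A true one is replaced, using the new rule, by whichever of $u\le w$ and $u'\le w$ is true, and is then removed by Lemma 4.

For $y:=y'\wedge y''$, give certificates the arc $\min(\hat y',\hat y'')\le\hat y$. Steps 3 and 4 are unchanged. In Step 5, the clauses $\neg y\vee y'$ and $\neg y\vee y''$ are handled by truncation, as in (c). For $\neg y'\vee\neg y''\vee y$, split on $\hat y'\le0$ in the certificate of $\mathit{Zero}(y)$. If it holds, add $\mathit{Zero}(y')$. Otherwise $\hat y''\le0$ follows from three arcs, and we add $\mathit{Zero}(y'')$. In (d), an arc $\min(d_1^*,d_2^*)\le e^h$ follows from $d_1^*\le d_1^h$, $d_2^*\le d_2^h$ and $\min(d_1^h,d_2^h)\le e^h$. ∎

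### A.7 Proof of Theorem 4

We first show that, for each fixed depth, Frege refutations of $\Delta_{P_m}$ need size $2^{m^{\Omega(1)}}$. Let $p_{ij}$, for $1\le i\le m$ and $1\le j\le m-1$, be the variables of Fact 3.

Substitute $p_{ij}$ for `pick_up`$(a_i)$ at step $2j-1$ and for `stack`$(a_i,b_i)$ at step $2j$. Substitute $0$ for all other action atoms. Let $H_{i,t}$ be $p_{ij}$ if $t=2j-1$ with $1\le j\le m-1$, and $0$ otherwise. Let $S_{i,t}=\bigvee_{2j\le t}p_{ij}$. At time $t$, substitute for the fluents as follows.

| Fluent | Formula |
|---|---|
| `holding`$(a_i)$ | $H_{i,t}$ |
| `on`$(a_i,b_i)$ | $S_{i,t}$ |
| `ontable`$(a_i)$ | $\neg H_{i,t}\wedge\neg S_{i,t}$ |
| `ontable`$(b_i)$ | $1$ |
| `clear`$(a_i)$ | $\neg H_{i,t}$ |
| `clear`$(b_i)$ | $\neg S_{i,t}$ |
| `handempty` | $\neg\bigvee_iH_{i,t}$ |

All other fluents become $0$. Each $B_f$ becomes its defining formula, or $0$ at time $0$.

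Every substituted nogood has a constant-depth derivation of polynomial size from the bijection clauses. The initial conditions hold, the last step is idle, and the goals become the clauses $\bigvee_jp_{ij}$. For steps $2j-1$ and $2j$, distinguish which pigeon $i$ occupies hole $j$. Then $p_{i'j}$ is false for $i'\ne i$, and $p_{ij'}$ is false for $j'\ne j$. The fluents of pair $i$ and of the hand become the constants that describe picking up and stacking $a_i$. All other fluents remain unchanged over these two steps. Fact 3 now gives the lower bound.

*Part 1.* By Example 1 and Theorem 1, a shift refutation with $k$ lines gives a resolution refutation of size $k\cdot m^{O(1)}$. This is a Frege refutation of constant depth.

*Part 2.* Each element of a line $N$ has at most one variable. Let $N_0$ be the conjunction of the elements without variables. Let $N_T[v]$ be the conjunction of those with variable $T$, evaluated at $T=v$. Then $N$ is violated iff
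$$N_0\wedge\bigwedge_T\bigvee_{v\in D}N_T[v]$$
holds, where $T$ ranges over the variables of the refutation. We refute these formulas line by line, in constant depth and polynomial size.

An axiom (A1)–(A3) now has at most one variable, and we distinguish its values. For (A4), one conjunct is constantly false. For weakening and instantiation, each conjunct for the premise follows from one conjunct for the conclusion, using the range conditions. For resolution, distinguish the value that witnesses the conjunct of the pivot's variable, if there is one, and then the truth value of the pivot. This shows that the formula for the conclusion implies that for one of the premises. So the lower bound above applies.

*Part 3.* The fluent `on`$(a_i,b_i)$ is false at $0$ and true at $n$. Hence `stack`$(a_i,b_i)$ occurs at some step. Its precondition `holding`$(a_i)$ is false at $0$, so some action adding that fluent also occurs. Both statements have Frege derivations of polynomial size, by induction over the steps.

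We have thus found $2m$ pairwise disjoint sets of actions, each with an occurrence in $[1,2m-1]$. No two actions occur at one step, so Fact 2 gives a Frege refutation of $\Delta_{P_m}$ of polynomial size. Corollary 1 turns it into a network refutation of polynomial size. ∎
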